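# The Optimal Communication Rate for Queue Length Approximation at Heavily Loaded FIFO Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

A load balancer that routes by approximate queue lengths pays for accuracy with messages. Mendelson and Kuang showed that a maximal error of $y$ can be guaranteed at communication frequency $O(1/y)$ in general, and $O(1/y^2)$ when service is exponential. We determine the optimal frequency, up to an absolute constant, for heavily loaded FIFO servers whose service times are i.i.d. with an arbitrary law $F$ and are not known in advance.

The answer is an explicit truncated variance $\Psi_F(y)$. We give a scheme that sends at most $\Psi_F(y)$ messages per job in expectation, for every arrival stream and routing rule. At a backlogged server, no scheme does better by more than an absolute constant factor. If $F$ has squared coefficient of variation $c^2\in(0,\infty)$, the optimum is asymptotic to $c^2/y^2$, and this remains true at load $\rho$ when $(1-\rho)y\to0$.

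The long-run frequency $\Psi_F(y)$ is also achievable without knowing $F$. For a backlogged exponential server of unknown rate, the minimax cost of tracking the first $y^2$ jobs is $\log_2\log_2y+O(1)$ messages. Finally, in the diffusion model of Mendelson and Kuang, with known service laws and under their conditions on the rates, any diverging expected number of messages suffices for asymptotic optimality of the nominal workload. Their guarantee requires $\omega(n^{1/2})$.

## 1 Introduction

A load balancer for parallel servers needs to know which queues are short. It sees every job that it dispatches, but it learns of departures only when the servers report them. One report per departure gives exact information, and in a large system this is expensive.

Mendelson and Kuang [MK] proposed to maintain approximate queue lengths with a guaranteed maximal error $y$, and to route each job to the shortest approximated queue. They proved that $1/(y+1)$ messages per job always suffice. Their central result is that, for exponential service times, the frequency can be made $O(1/y^2)$. Each server reproduces the load balancer's emulation of its queue, and speaks only when that emulation has gone wrong.

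This leaves the cost of approximation undetermined. The quadratic bound relies on memorylessness and on a known service rate, and its best constant requires an infinite backlog. There is also no lower bound for any positive error. Such a bound must account for silence, which tells the load balancer that its estimate is still acceptable. We therefore ask:

> *For a given service time distribution, how many messages does a maximal error of $y$ require?*

**Truncation as the Organizing Idea.** A job that lasts much longer than $y$ typical service times need cost only a bounded number of messages, because the server can ask the load balancer to wait for it. Service times should therefore be truncated at about $y$ times their *truncated* mean. This self-consistent level exists for every law, even when the mean is infinite. We show that the variance left after truncation governs the communication rate.

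**Preview of Main Contributions.** The results concern FIFO servers with i.i.d. service times that are not known in advance.

1. *A scheme for every service law.* We guarantee error $y$ with at most $\Psi_F(y)\le\min\{c^2/y^2,\,3/y\}$ expected messages per job, whatever the arrivals and the routing.
2. *Matching lower bounds.* At a backlogged or sufficiently loaded server, every scheme needs a constant multiple of $\Psi_F(y)$. For finite positive variance, our scheme is optimal up to a factor $1+o(1)$ as $y\to\infty$.
3. *The cost of not knowing the law.* One scheme, depending only on $y$, attains the long-run frequency $\Psi_F(y)$ for all $F$. Its start-up term $\log_2\log_2y$ is necessary up to an additive constant, already for a backlogged exponential server.
4. *Performance.* In the diffusion model of [MK], with known service laws, the communication sufficient for workload optimality drops from $\omega(n^{1/2})$ to $\omega(1)$. Service times need not be bounded.

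We do not find the exact constant outside the domain of attraction of the normal law, or the optimal rate at a fixed load below one.

**Organization.** Section 2 gives the model and the results, and Section 3 reviews related work. Sections 4 and 5 construct the scheme. Section 6 proves the bounds on communication. Section 7 draws the consequences for performance.

**Notation.** We use $\wedge$ and $\vee$ for minimum and maximum. The relation $f\asymp g$ means that $f/g$ is bounded above and below by positive constants, and $f\sim g$ means $f/g\to1$. For a positive random variable $X$ with finite mean, $c^2(X)=\operatorname{Var}(X)/(\mathbb EX)^2$. For a sequence $s$, we put $\Sigma_j(s)=s_1+\dots+s_j$. Theorem numbers for [MK] refer to the manuscript of May 2024, whose parameter $x$ is our $y+1$.

## 2 The Model and Summary of Contributions

### 2.1 The Model

We use the CARE model of [MK], with a wider class of communication patterns.

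**The Environment Component.** Jobs reach a load balancer in an arbitrary stream and are sent at once to one of $K$ non-idling FIFO servers. Initial jobs count as arrivals at time zero. The successive service times at server $i$ are i.i.d. with a law $F_i$ on $(0,\infty)$. These $K$ sequences are independent of one another, of the arrival stream and of any random seeds.

We usually fix one server and omit its index. Its $k$th job arrives at time $t_k$ and has service time $S_k$. It starts service and departs at the times
$$\beta_k=t_k\vee d_{k-1},\qquad d_k=\beta_k+S_k,\qquad d_0=0 .$$
These times are infinite if the job never arrives. Let $A(t)$, $D(t)$ and $I(t)$ be the arrivals, departures and idle time in $[0,t]$, and let $Q=A-D$. The server is *backlogged* if $t_k=0$ for all $k$. We write $S$ for a variable with law $F$, and $c^2=c^2(S)$.

**The Communication, Approximation and Resource Allocation Components.** A *design* consists of a communication pattern, an approximation algorithm and a routing rule. Messages arrive instantly and may have any content. The load balancer keeps a right-continuous estimate $\tilde D$ of the departures, and uses $\tilde Q=A-\tilde D$.

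Let $\xi$ collect all primitive randomness other than $(S_k)$, and put $\mathcal G_k=\sigma(\xi,S_1,\dots,S_k)$. All designs are subject to the following, at each server.

**Assumption 2.1.**

(i) *Service times are not known in advance: $\beta_{k+1}$ and the history of the system on $[0,\beta_{k+1}]$ are $\mathcal G_k$-measurable.*

(ii) *The estimate $\tilde D(t)$ is a function of $t$, of $\xi$, and of the times and contents of the messages sent by the server in $[0,t]$.*

This permits randomization, unlimited memory, polling and inference from silence.

**Metrics.** For an integer $y\ge1$, a design *has error $y$* if, at each server, $\sup_t|D(t)-\tilde D(t)|\le y$ almost surely. For finite queues this says that $|Q-\tilde Q|\le y$. Let $M(t)$ count the messages sent by the server in $[0,t]$, and let $M[N]=M(d_N)$ count those sent up to its $N$th departure. Messages from the load balancer are free in our lower bounds, and our schemes use none.

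### 2.2 Summary of Main Results

Put $L=3y+1$, and for $a>0$ let
$$U_a=(S/a)\wedge L,\qquad g(a)=\mathbb EU_a .$$
The function $g$ is continuous and nonincreasing, with limits $L$ and $0$. It is strictly decreasing wherever it is below $L$. Hence it takes every value in $(0,L)$ exactly once.

**Definition 2.2.** *Let $a_*$ solve $g(a_*)=1$, and put $b_*=La_*$, so that $a_*=\mathbb E[S\wedge b_*]$. Define*
$$\Psi=\Psi_F(y)=\frac{\operatorname{Var}(U_{a_*})}{y^2}=\frac{c^2(S\wedge b_*)}{y^2}.$$

**The Communication-Approximation Link.** Our scheme is called ETP-$y$ with TMSR. It is defined in Sections 4 and 5.

**Theorem 2.3 (Upper bound).** *For every $F$, $y\ge1$, arrival stream and routing rule, ETP-$y$ with TMSR has error $y$. For all $N$ and $t$,*
$$\mathbb EM[N]\le N\Psi,\qquad \mathbb EM(t)\le\Psi\,\mathbb E\big[A(t)\wedge(D(t)+1)\big].$$
*Moreover $\Psi\le3/y$, and $\Psi\le c^2/y^2$ if $F$ has finite variance.*

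We say that $F$ is *in the normal domain* if it is not a point mass and $V(x)=\mathbb E[S^2;S\le x]$ is slowly varying at infinity. Every law with finite positive variance qualifies.

**Theorem 2.4 (Lower bound).** *Consider any arrival stream, any design with error $y$, and any $t\ge0$.*

(a) *For every $F$ and $y\ge1$,*
$$\mathbb EM(t)\ge10^{-4}\,\Psi\,\mathbb ED(t)-\frac{\mathbb EI(t)}{La_*}-1 .$$

(b) *If $F$ is in the normal domain and $0<\delta<1$, there is $y_0(F,\delta)$ such that, for $y\ge y_0$,*
$$\mathbb EM(t)\ge(1-\delta)\,\Psi\,\mathbb ED(t)-\frac{4\,\mathbb EI(t)}{\delta ya_*}-1 .$$

Let $R_F(y)$ be the infimum of $\liminf_{t\to\infty}\mathbb EM(t)/\mathbb ED(t)$ over all designs with error $y$ for a backlogged server.

**Corollary 2.5 (The optimal rate).**

(a) *For all $F$ and $y\ge 1$, we have $10^{-4}\Psi_F(y)\le R_F(y)\le\Psi_F(y)$.*

(b) *In the normal domain, $R_F(y)\sim\Psi_F(y)$ as $y\to\infty$. In particular, $R_F(y)\sim c^2/y^2$ if $0<c^2<\infty$.*

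(c) *Let $F$ have finite mean $1/\mu$ and not be a point mass. For each $y$, take any number $K$ of servers with law $F$ and any design with error $y$. Suppose that the system carries load $\rho$, meaning that $\sum_i\mathbb ED_i(t)/t\to\rho K\mu$. If $1-\rho=o(y\Psi)$ as $y\to\infty$, then*
$$\liminf_{t\to\infty}\frac{\sum_i\mathbb EM_i(t)}{\sum_i\mathbb ED_i(t)}\ge(10^{-4}-o(1))\Psi .$$
*In the normal domain, $10^{-4}$ can be replaced by $1$.*

For finite variance, the condition in (c) reads $(1-\rho)y\to0$. Example 6.8 shows that it cannot be relaxed if the constant $1$ is to be kept.

As an illustration, suppose that $\mathbb P(S>s)\sim\kappa s^{-\alpha}$. Substituting $\mathbb E(S\wedge b)^r=\int_0^b rs^{r-1}\mathbb P(S>s)\,ds$, for $r=1,2$, in Definition 2.2 gives the following rates.

| Tail index | Optimal messages per job, $R_F(y)$ |
|---|---|
| $\alpha>2$ | $\sim c^2/y^2$ |
| $\alpha=2$ | $\sim2\kappa\mu^2(\ln y)/y^2$ |
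| $1<\alpha<2$ | $\asymp y^{-\alpha}$ |
| $\alpha=1$ | $\asymp1/(y\ln y)$ |
| $0<\alpha<1$ | $\asymp1/y$ |

**Unknown Service Laws.** A server can estimate $a_*$ from the jobs it has completed. Each new estimate, however, costs a message.

**Theorem 2.6 (Unknown law).** *Let $y\ge2$. There is an absolute constant $C$ with the following properties.*

(a) *One scheme, depending only on $y$, has error $y$ for every $F$, arrival stream and routing rule. For all $N\ge y^2$ it satisfies*
$$\mathbb EM[N]\le N\Psi+C\sqrt{N\Psi}+\log_2\log_2y+\log_2(N/y^2)+3 .$$

(b) *Suppose that a design for a backlogged server has error $y$ under every exponential law with rate in $[1,2]$. Then, for one of these rates,*
$$\mathbb EM[y^2]\ge\log_2\log_2y-C .$$

Thus the first $y^2$ jobs of a backlogged exponential server cost at most one expected message if the rate is known. They cost $\log_2\log_2y+O(1)$, in the minimax sense, if it is not.

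**Connecting Communication to Performance.** The diffusion model of [MK, Section 7] is a sequence of initially empty systems with $K$ fixed, observed on $[0,T]$. Arrivals are $A^n(t)=\mathcal A(n\int_0^t\bar\lambda^n(s)\,ds)$, where $\mathcal A$ is a rate-one renewal process with finite interarrival variance. Nominal job sizes have mean one and variance $\sigma^2\in(0,\infty)$, and server $i$ works at speed $n\bar\mu_i$. The rates satisfy
$$\sup_{n,\,t\le T}\bar\lambda^n(t)<\infty,\qquad\inf_{n,\,t\le T}\bar\lambda^n(t)>\sum_i\bar\mu_i-K\min_i\bar\mu_i .\tag{1}$$
Routing is by Join the Shortest Approximated Queue (JSAQ).

Let $W_i^n$ be the nominal workload at server $i$. Let $\mathcal W^n$ be that of a single server of speed $n\sum_i\bar\mu_i$ fed with the same jobs. Every policy has $\sum_iW_i^n\ge\mathcal W^n$ [MK, Theorem 7.6].

**Theorem 2.7 (Asymptotic optimality).** *Assume (1), and let $\omega_n\to\infty$ arbitrarily slowly. There are $y_n$ such that JSAQ, using ETP-$y_n$ with TMSR, sends $o(\omega_n)$ expected messages during $[0,T]$, while*
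$$\frac1{\sqrt n}\sup_{t\le T}\max_{i,j}|Q_i^n(t)-Q_j^n(t)|\to0,\qquad\frac1{\sqrt n}\sup_{t\le T}\Big|\sum_iW_i^n(t)-\mathcal W^n(t)\Big|\to0\tag{2}$$
*in probability. If the speeds and the size distribution are unknown, (2) is achieved with at most $K\log_2\log_2n+o(\omega_n)$ expected messages.*

## 3 Related Work

**Communication Rates.** The closest work is [MK]. The model, queue length emulation, and the idea that a server can monitor the load balancer's error are all theirs. We add the truncated mean and a rule for suspending the emulation. The table compares the guarantees. Entries marked † are per mean service time, and the others are per job.

| Result | Service law | Load | Frequency for error $y$ |
|---|---|---|---|
| [MK, Theorem 2.3] | any | any | $\le1/(y+1)$ |
| [MK, Theorem 2.4] | exponential | any | $\le4/(y-1)^2$ † |
| [MK, Theorem 2.5] | exponential | backlogged | $\le1/(y^2+y)$ † |
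| Proposition 6.6 | exponential | any | $\le1/(y^2+y)$ † |
| Theorem 2.3 | any i.i.d. | any | $\le\Psi_F(y)$ |
| Corollary 2.5(a) | any i.i.d. | backlogged | $\ge10^{-4}\Psi_F(y)$ |
| Corollary 2.5(b) | finite positive variance | backlogged | $\ge(1-o(1))c^2/y^2$ |

The first row needs neither independence nor FIFO service, and for very heavy tails its constant can be better than ours.

**State Approximation and Sparse Feedback.** Routing by estimated queue lengths appears in [BBL] and [VKO]. Van der Boor, Zubeldia and Borst [BZB] use the absence of a message to signal idleness. Gamarnik, Tsitsiklis and Zubeldia [GTZ] bound the delay from below when memory and messages are limited. Luo and Zubeldia [LZ, Corollary 3.7] obtain steady-state heavy-traffic optimality in discrete time with $\omega(\sqrt\epsilon)$ messages per job, where $\epsilon$ is the capacity slack. These papers study stability and delay, rather than the least cost of a guaranteed error.

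**Remote Estimation.** Threshold sampling of Brownian motion and related processes is studied in [AB], [RMB] and [GK] under mean-square error. The rate $c^2/y^2$ is the queueing counterpart of the Brownian exit time formula used there. Wang, Chen and Ephremides [WCE] compare particular sampling policies for a Poisson process under average error. Shared predictions are used for data streams in [CG]. Here the error constraint holds at all times, and the arrivals react to the estimates.

**Methodology.** That truncated moments control the exit times of random walks is classical; see Pruitt [P]. Our lower bounds combine this principle with symmetrization and Anderson's inequality [A]. The update schedule in Theorem 2.6 adapts the doubly exponential grids used in learning with few switches or batches [CDS, PRCS]. Wu, Gan and Zhang [WGZ] obtain doubly logarithmic upper bounds for a different tracking problem, that of detecting when a distributed count reaches a threshold.

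## 4 The Approximation Component

The load balancer emulates a queue with deterministic service times. The emulation starts from an *anchor*, which the server can change by sending a message.

**Definition 4.1 (Anchored emulation and TMSR).** *Fix $a>0$. An anchor is a pair $(j,p)$ with $j\ge0$ an integer and $p\in[0,\infty]$. It is initially $(0,0)$. The current anchor defines predicted departure times and an estimate by*
$$p_j=p,\qquad p_k=(p_{k-1}\vee t_k)+a\quad(k>j),\qquad\tilde D(t)=j-1+\#\{k\ge j:p_k\le t\}.$$
*The Truncated Mean Service Requirement (TMSR) algorithm takes $a=a_*$.*

Both parties can compute $\tilde D(t)$ at time $t$. We record three properties of truncation.

**Lemma 4.2.**

(a) *If $X>0$ has finite variance and $z>0$, then $c^2(X\wedge z)\le c^2(X)$.*

(b) *We have $\Psi\le3/y$, and $\Psi\le c^2/y^2$ if $F$ has finite variance.*

(c) *As $y\to\infty$, we have $b_*\to\infty$ and $a_*\to\mathbb ES$.*

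**Proof.** (a) Put $X_1=X/\mathbb EX$, $X_2=(X\wedge z)/\mathbb E[X\wedge z]$ and $u=z/\mathbb E[X\wedge z]$. If $X_1\le u$, then $X_1\le X_2\le u$. If $X_1>u$, then $X_2=u$. In both cases $(X_1-X_2)(X_1+X_2-2u)\ge0$. Both variables have mean one, so taking expectations gives $\mathbb EX_1^2\ge\mathbb EX_2^2$.

(b) Since $\mathbb EU_{a_*}^2\le L\,\mathbb EU_{a_*}=L$, we have $\operatorname{Var}(U_{a_*})\le3y$. The second bound follows from (a).

(c) The identity $\mathbb E[(S/b_*)\wedge1]=1/L$ forces $b_*\to\infty$. Then $a_*=\mathbb E[S\wedge b_*]\to\mathbb ES$. ∎

## 5 The Communication Component

The server compares each departure time with its prediction, with tolerance $h=ya$.

**Definition 5.1 (Error-Triggered with Pause, ETP-$y$).** *While serving job $k$, the server applies the following rules, always with the current value of $p_k$.*

- *Late. If the clock reaches $t=p_k+h$ and the job has not departed, it sends the anchor $(k,t)$.*
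- *Pause. If this happens a second time for the same job, it sends $(k,\infty)$ instead.*
- *Early. If the job departs at a time $t<p_k-h$, it sends $(k,t)$.*

After a pause, the departure always triggers the third rule.

Let $\ell_k$ be the number of messages caused by job $k$. Let $e_k=d_k-p_k$, evaluated after its departure and any accompanying message. Set $e_0=0$, and set $\ell_k=e_k=0$ if the job never arrives.

Let $z_k$ be $d_k$ minus the value of $p_k$ in force when the job starts service. Then
$$z_k=u_k+S_k-a,\qquad u_k=(d_{k-1}\vee t_k)-(p_{k-1}\vee t_k),\qquad|u_k|\le|e_{k-1}|.\tag{3}$$
The last inequality says that idleness can only reduce the error. This is why no backlog assumption will be needed.

Suppose that $|e_{k-1}|\le h$. At the start of service, $\beta_k-p_k=u_k-a<h$, so the deadline $p_k+h$ lies in the future. The rules then give
$$(\ell_k,e_k)=\begin{cases}(1,\,0),&z_k<-h,\\(0,\,z_k),&|z_k|\le h,\\(1,\,z_k-h),&h<z_k\le2h,\\(3,\,0),&z_k>2h.\end{cases}\tag{4}$$
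By induction, $|e_k|\le h$ and (4) hold for every job that arrives.

**Proposition 5.2.** *For every $a>0$, ETP-$y$ with anchored emulation has error $y$.*

**Proof.** Let $(j,p)$ be the anchor at time $t$. Both $D(t)$ and $\tilde D(t)$ are at least $j-1$, and $p_{k+y}\ge p_k+h$ for $k\ge j$.

First let $k=D(t)$. If $k<j+y$, then $D(t)-\tilde D(t)\le y$. Otherwise job $k$ departed under the current anchor without causing a message. Then $p_{k-y}\le p_k-h\le d_k\le t$, so $\tilde D(t)\ge k-y$.

Next let $k=D(t)+1$, and suppose that $\tilde D(t)\ge k+y$. Then $p_k+h\le p_{k+y}\le t$. So job $k$ has arrived, is in service, and has reached its current deadline. This is impossible, because the deadline starts in the future and is postponed whenever it is reached. Hence $\tilde D(t)\le D(t)+y$. ∎

## 6 The Communication-Approximation Link

We prove the upper bound first, then the lower bounds, and then the results for unknown laws.

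### 6.1 The Upper Bound

Define
$$\psi(a)=\frac{\mathbb E(U_a-1)^2}{y^2}+\frac{2|g(a)-1|}{y},\qquad\text{so that }\psi(a_*)=\Psi .$$

**Lemma 6.1.** *With parameter $a$, every $(\mathcal G_k)$-stopping time $\nu$ satisfies $\mathbb E\sum_{k\le\nu}\ell_k\le\psi(a)\,\mathbb E\nu$.*

**Proof.** Suppose that job $k$ arrives. We claim that
$$h^2\ell_k+e_k^2\le(z_k\wedge2h)^2\le\big(u_k+(S_k\wedge La)-a\big)^2 .$$
The first inequality holds in each case of (4). If $S_k\le La$, the last expression is $z_k^2$. If $S_k>La$, then $z_k>2h$, and the last expression is $(u_k+3h)^2\ge4h^2$. This proves the claim.

By Assumption 2.1(i), the event that job $k$ arrives and the variable $u_k$ are $\mathcal G_{k-1}$-measurable. The variable $S_k$ is independent of $\mathcal G_{k-1}$. Divide by $h^2$, expand the square, and use $|u_k|\le|e_{k-1}|\le h$. This gives
$$\mathbb E\big[\ell_k+(e_k/h)^2\mid\mathcal G_{k-1}\big]\le(e_{k-1}/h)^2+\psi(a).$$
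The same inequality is trivial if the job never arrives. Thus $\sum_{j\le k}\ell_j+(e_k/h)^2-k\psi(a)$ is a supermartingale starting at zero. Stop it at $\nu\wedge n$ and let $n\to\infty$. ∎

**Proof of Theorem 2.3.** The error guarantee is Proposition 5.2, and the bounds on $\Psi$ are Lemma 4.2(b). Lemma 6.1 with $\nu=N$ bounds $\mathbb EM[N]$.

To bound $\mathbb EM(t)$, let $\nu$ be the number of jobs that have started service by time $t$. This is a stopping time, because $\{\nu\ge k\}=\{\beta_k\le t\}\in\mathcal G_{k-1}$. It satisfies $M(t)\le\sum_{k\le\nu}\ell_k$ and $\nu\le A(t)\wedge(D(t)+1)$. ∎

### 6.2 What Silence Can Convey

Two service histories that are both silent produce the same estimate, so their departure counts stay within $2y$ of each other. The next definition expresses this constraint without reference to a design.

**Definition 6.2.** *Let $\iota\ge0$. A Borel set $G\subset(0,\infty)^n$ is $\iota$-compatible if*
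$$\Sigma_j(s')\le\Sigma_{j+2y}(s)+\iota\qquad\text{for all }s,s'\in G\text{ and }1\le j\le n-2y .$$
*Let $q_n$ be the supremum of $F^{\otimes n}(G)$ over such sets. Put $q_0=1$ and $\Lambda=\sum_{n\ge0}q_n$.*

If $G\subset(0,\infty)^{n+m}$ is compatible, then so is each section obtained by fixing the first $n$ coordinates. So is the set of prefixes whose section has positive measure. Fubini's theorem therefore gives
$$q_{n+m}\le q_nq_m .\tag{5}$$
In particular, $q_n$ is nonincreasing.

**Lemma 6.3.** *Fix a design and values of $\xi,S_1,\dots,S_k$. Let $G$ be the set of values of $(S_{k+1},\dots,S_{k+n})$ for which all of the following hold:*

- *$d_{k+n}<\infty$, and $|D-\tilde D|\le y$ on $[0,d_{k+n}]$;*
- *in $(d_k,d_{k+n}]$, the server sends no message and idles for at most $\iota$.*

*Then $G$ is $\iota$-compatible.*

**Proof.** The set is well defined by Assumption 2.1(i). Take $s,s'\in G$ and $1\le j\le n-2y$. Suppose that $t:=d_{k+j+2y}(s)<d_{k+j}(s')$.

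The two runs have the same messages up to time $t$, so they have the same $\tilde D(t)$ by Assumption 2.1(ii). But $D(t)=k+j+2y$ in one run and $D(t)\le k+j-1$ in the other. No number is within $y$ of both. Hence
$$d_k+\Sigma_j(s')\le d_{k+j}(s')\le d_{k+j+2y}(s)\le d_k+\Sigma_{j+2y}(s)+\iota .\qquad∎$$

**Proposition 6.4.** *If $\iota>0$ and $\Lambda<\infty$, every design with error $y$ satisfies*
$$\mathbb EM(t)\ge\frac{\mathbb ED(t)}{\Lambda}-\frac{\mathbb EI(t)}{\iota}-1 .$$

**Proof.** Put $k_0=0$. Let $k_{r+1}$ be the least $k>k_r$ such that $d_k=\infty$, or $(d_{k_r},d_k]$ contains a message, or that interval contains more than $\iota$ idle time. These are $(\mathcal G_k)$-stopping times. Lemma 6.3 gives
$$\mathbb P(k_{r+1}-k_r>n\mid\mathcal G_{k_r})\le q_n,\qquad\text{so}\qquad\mathbb E[k_{r+1}-k_r\mid\mathcal G_{k_r}]\le\Lambda .$$
On every sample path,
$$D(t)\le\sum_{r\ge0}\mathbf 1\{d_{k_r}\le t\}(k_{r+1}-k_r),\qquad\sum_{r\ge0}\mathbf 1\{d_{k_r}\le t\}\le1+M(t)+\frac{I(t)}\iota .$$
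The $r$th indicator is $\mathcal G_{k_r}$-measurable. Taking expectations proves the result. ∎

### 6.3 The Lower Bounds

It remains to estimate $\Lambda$. In this subsection, $a=a_*$ and $b=b_*$.

**Proof of Theorem 2.4(a).** We may assume $\Psi>0$. Take $\iota=b$. Let $\mathbf S$ and $\mathbf S'$ be independent i.i.d. sequences with law $F$, and let
$$\tau=\min\{j:|\Sigma_j(\mathbf S')-\Sigma_j(\mathbf S)|>2b\}.$$

*Step 1: the two copies separate.* Clipping the increments $S_j'-S_j$ to $[-5b,5b]$ does not change $\tau$. The clipped increments are symmetric. Since $b\le4ya$, their variance is at least
$$\mathbb E(S_1'\wedge b-S_1\wedge b)^2=2a^2y^2\Psi\ge b^2\Psi/8 .$$
The clipped walk has absolute value at most $7b$ up to and including time $\tau$. Optional stopping for its compensated square gives $\mathbb E\tau\le392/\Psi$.

Put $n=\lfloor784/\Psi\rfloor+2y$. Markov's inequality gives $\mathbb P(\tau\le n-2y)\ge1/2$. Also $n\le790/\Psi$, because $y\le3/\Psi$.

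*Step 2: separation violates compatibility.* At time $\tau$, consider the sequence with the smaller sum. Its next $2y$ terms are independent of the past. Their sum is at least $b$ only if the same holds after each term is truncated at $b$. By Markov's inequality, this has probability at most $2ya/b<2/3$.

If their sum is less than $b$, then $\Sigma_\tau$ of the other sequence exceeds $\Sigma_{\tau+2y}$ of this one by more than $b$. If also $\tau\le n-2y$, the two prefixes of length $n$ cannot both belong to one compatible set. Consequently
$$q_n^2\le1-\tfrac12\cdot\tfrac13,\qquad\text{so}\qquad q_n\le\tfrac{11}{12}.$$
By (5), $\Lambda\le12n<10^4/\Psi$. Proposition 6.4 completes the proof. ∎

For the sharp constant we use Anderson's inequality [A]. If $B$ is a standard Brownian motion and $f$ is a deterministic step function, then
$$\mathbb P\Big(\sup_{[0,u]}|B-f|\le r\Big)\le\mathbb P\Big(\sup_{[0,u]}|B|\le r\Big).\tag{6}$$

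**Proof of Theorem 2.4(b).** Put $\eta=\delta/4$, $\iota=\eta ya$ and $n_*=1/\Psi$. All limits are as $y\to\infty$.

*Step 1: a Brownian limit.* Slow variation of $V$ implies that $\mathbb ES<\infty$ and $x^2\mathbb P(S>x)=o(V(x))$ [F, Sections VIII.9 and XVII.5]. By Lemma 4.2(c), $b\asymp y$. Since $F$ is not a point mass,
$$\operatorname{Var}(S\wedge b)=V(b)+b^2\mathbb P(S>b)-a^2\asymp V(b).$$
Hence $n_*\asymp b^2/V(b)$. It follows that
$$y/n_*\to0,\qquad n_*\mathbb P(S>\varepsilon b)\to0\quad\text{for every }\varepsilon>0.\tag{7}$$

The variables $((S_k\wedge b)-a)/(ya)$ are centered, have variance $1/n_*$, and lie in $[-1/y,3]$. By (7), they satisfy Lindeberg's condition. Also by (7), with probability tending to one, none of the first $O(n_*)$ service times is truncated. The functional central limit theorem for triangular arrays gives
$$X_y(u):=\frac{\Sigma_{\lfloor un_*\rfloor}(\mathbf S)-a\lfloor un_*\rfloor}{ya}\ \Longrightarrow\ B(u).$$

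*Step 2: a compatible set lies in a tube.* Fix $0<u'<u$ and put $n=\lfloor un_*\rfloor$. Let $H\subset(0,\infty)^n$ be the set on which
$$\Sigma_{j+2y}-\Sigma_j\le(2+\eta)ya\qquad\text{for all }j\le n-2y.$$
Since $y/n_*\to0$ and $B$ is continuous, $F^{\otimes n}(H)\to1$.

Let $G$ be compatible. For $s,s'\in G\cap H$ and $j\le n-2y$, we have
$$|\Sigma_j(s)-\Sigma_j(s')|\le2(1+\eta)ya .$$
If $G\cap H$ is nonempty, take for each $j$ the midpoint of the range of $\Sigma_j$ on it. For large $y$, this gives a deterministic step function $f$ with $\sup_{[0,u']}|X_y-f|\le1+\eta$ on $G\cap H$.

By Skorokhod's representation, we can couple $X_y$ and $B$ so that $\sup_{[0,u']}|X_y-B|\to0$ in probability. The coupling does not depend on $G$. Thus (6) gives, uniformly in $G$,
$$F^{\otimes n}(G)\le\mathbb P\Big(\sup_{[0,u']}|B|\le1+2\eta\Big)+o(1).$$
Let $\tau_B$ be the exit time of $B$ from $[-1-2\eta,1+2\eta]$. Letting $u'\uparrow u$, we obtain
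$$\limsup q_{\lfloor un_*\rfloor}\le\mathbb P(\tau_B\ge u).$$

*Step 3: integration.* The case $u=1$ gives a constant $\theta<1$ with $q_{\lfloor n_*\rfloor}\le\theta$ for all large $y$. By (5), $q_{\lfloor un_*\rfloor}\le\theta^{\lfloor u\rfloor}$ for all $u$. The reverse Fatou lemma now yields
$$\limsup\frac\Lambda{n_*}=\limsup\int_0^\infty q_{\lfloor un_*\rfloor}\,du\le\mathbb E\tau_B=(1+2\eta)^2 .$$
Since $(1+2\eta)^{-2}>1-\delta$, we have $1/\Lambda\ge(1-\delta)\Psi$ for large $y$. Apply Proposition 6.4. ∎

**Proof of Corollary 2.5.** A backlogged server has $I=0$ and $\mathbb ED(t)\to\infty$. Parts (a) and (b) therefore follow from Theorems 2.3 and 2.4. For finite variance, $y^2\Psi\to c^2$ by Lemma 4.2(c).

For (c), let $\nu$ be the number of jobs that have started service by time $t$ at a given server. For each $z>0$,
$$t-I(t)\ge\sum_{k\le\nu}(S_k\wedge z)-z.$$
Wald's identity gives $t-\mathbb EI(t)\ge\mathbb E[S\wedge z]\,\mathbb ED(t)-z$. Sum over the servers, and let $t\to\infty$ and then $z\to\infty$. We obtain
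$$\limsup_{t\to\infty}\frac{\sum_i\mathbb EI_i(t)}{\sum_i\mathbb ED_i(t)}\le\frac{1-\rho}{\rho\mu}.$$
Now $a_*\to1/\mu$, and $\rho\to1$ because $y\Psi\le3$. For fixed $\delta$, the idle terms in Theorem 2.4 thus contribute $O((1-\rho)/y)=o(\Psi)$ per job. Sum that theorem over the servers, and in the normal domain let $\delta\downarrow0$. ∎

### 6.4 Unknown Service Laws

Let $\hat g_k(a)=k^{-1}\sum_{j\le k}((S_j/a)\wedge L)$, and let $\hat a_k$ be the unique solution of $\hat g_k(a)=1$. We control the error in $g(\hat a_k)$ rather than in $\hat a_k$. This makes the next bound uniform over all laws.

**Lemma 6.5.** *For every $F$ and $k\ge y$, we have $\mathbb E\psi(\hat a_k)\le\Psi+568\sqrt{\Psi/k}$.*

**Proof.** Write $U=U_{a_*}$ and $v=\operatorname{Var}(U)=y^2\Psi$. Monotonicity in $a$ gives $\mathbb E|U_a-U|=|g(a)-1|$. The function $(u-1)^2$ is $6y$-Lipschitz on $[0,L]$. Hence
$$\psi(a)\le\Psi+8|g(a)-1|/y ,$$
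and it suffices to show that $\mathbb E|g(\hat a_k)-1|\le71\sqrt{v/k}$.

*Lower deviations.* Let $0<\delta<1$. Choose $a$ with $g(a)=1-\delta$, and put $\theta=a_*/a<1$. On $\{U<L\}$, we have $U_a-\theta=\theta(U-1)$. On $\{U=L\}$, we have $|U_a-\theta|\le L\le\frac43(U-1)$. Thus $\operatorname{Var}(U_a)\le2v$.

The event $g(\hat a_k)<1-\delta$ implies $\hat g_k(a)\ge1$. By Chebyshev's inequality, its probability is at most $2v/(k\delta^2)$.

*Upper deviations.* Let $0<\delta<L-1$, and choose $a$ with $g(a)=1+\delta$. Then $U_a=((a_*/a)U)\wedge L$, so Lemma 4.2(a) gives $\operatorname{Var}(U_a)\le(1+\delta)^2v$.

The event $g(\hat a_k)>1+\delta$ implies $\hat g_k(a)\le1$. By Chebyshev's inequality, its probability is at most $4v/(k\delta^2)$ for $\delta\le1$, and at most $4v/k$ for $\delta\ge1$.

For $\delta\ge1$ there is a second bound. The inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$ and Chernoff's method give
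$$\mathbb P(\hat g_k(a)\le1)\le\exp\Big(-\frac{k\delta^2}{2\,\mathbb EU_a^2}\Big)\le e^{-\delta/16}.$$
Here we used $\mathbb EU_a^2\le L(1+\delta)\le8y\delta$ and $k\ge y$. The geometric mean of the two bounds is $2\sqrt{v/k}\,e^{-\delta/32}$.

Finally, integrate over $\delta$, using $\int_0^\infty(1\wedge x^2\delta^{-2})\,d\delta=2x$. This gives
$$\mathbb E|g(\hat a_k)-1|\le(2\sqrt2+4+64)\sqrt{v/k}\le71\sqrt{v/k}.\qquad∎$$

**Proof of Theorem 2.6(a).** Put $J=\lceil\log_2\log_2y\rceil$ and
$$n_j=y\vee\big\lceil y^2\,2^{-2^j-j}\big\rceil,\qquad0\le j\le J .$$
Then $y=n_J\le\dots\le n_0=\lceil y^2/2\rceil$. Call these numbers, together with $2n_0,4n_0,\dots$, the *update indices*.

Until its $y$th departure, the server is silent and $\tilde D=0$. At each departure whose index $k$ is an update index, it sends $\hat a_k$ and the anchor $(k,d_k)$. Both parties then run ETP-$y$ with $a=\hat a_k$ until the next update. The error is at most $y$ by Proposition 5.2.

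The number of updates among the first $N$ jobs is at most
$$J+1+\log_2(N/n_0)\le\log_2\log_2y+\log_2(N/y^2)+3 .$$

Consider a stage that starts after job $k$ and contains $k'$ of the first $N$ jobs. Apply Lemma 6.1 conditionally on $\mathcal G_k$, and then Lemma 6.5. The expected number of other messages in the stage is at most
$$k'\Psi+568\sqrt\Psi\,k'/\sqrt k .$$
It remains to sum $k'/\sqrt k$ over the stages. A nonempty stage from $n_{j+1}$ to $n_j$ has
$$\frac{k'}{\sqrt k}\le\frac{2y^2\,2^{-2^j-j}}{y\,2^{-2^j-(j+1)/2}}=2y\,2^{(1-j)/2}.$$
These terms sum to at most $10y\le10\sqrt N$. A doubling stage has $k'\le k<N$, so those stages contribute at most $4\sqrt N$. The claim follows with $C=8000$. ∎

**Proof of Theorem 2.6(b).** Give the rate $\mu$ a standard exponential prior, independent of $\xi$. The laws corresponding to different rates are equivalent on each $\mathcal G_n$. Hence the error guarantee also holds almost surely under the mixture.

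Put $k_0=0$. Let $k_r$ be the $r$th index $k$ for which $(d_{k-1},d_k]$ contains a message.

*Step 1: the length of a silence.* We claim that, for every $n\ge1$,
$$\mathbb P(k_{r+1}-k_r>n\mid\mathcal G_{k_r})\le4y\sqrt{k_r+1}/n .\tag{8}$$
We may assume $n\ge4y$. Condition on $\mathcal G_{k_r}$ with $k_r=k$, and put $j=n-2y$. By Lemma 6.3, the silent continuations form, up to a null set, a $0$-compatible set $G$. If $G$ is nonempty, then $t^*=\sup_G\Sigma_j$ satisfies $\Sigma_j\le t^*\le\Sigma_n$ on $G$.

The posterior law of $\mu$ is a gamma law with shape $m=k+1$. By Stirling's bound, the density of $\ln\mu$ is at most $m^me^{-m}/\Gamma(m)\le\sqrt m$. The future partial sums are $E_i/\mu$, where the $E_i$ are partial sums of standard exponentials independent of $\mu$.

On $G$, therefore, $\ln\mu$ lies in $[\ln(E_j/t^*),\ln(E_n/t^*)]$. This has conditional probability at most
$$\sqrt m\;\mathbb E\ln(E_n/E_j)=\sqrt m\sum_{i=j}^{n-1}\frac1i\le\frac{4y\sqrt m}n .$$
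This proves (8), and shows inductively that every $k_r$ is finite.

*Step 2: iteration.* Put
$$Y_r=\frac{k_{r+1}-k_r}{y\sqrt{k_r+1}},\qquad Z_r=1\wedge\frac{k_r+1}{y^2}.$$
By (8), $\mathbb P(Y_r>u\mid\mathcal G_{k_r})\le8/u$ for all $u>0$. Therefore
$$\mathbb E\big[\sqrt{1+Y_r}\mid\mathcal G_{k_r}\big]\le1+2\sqrt8<7.$$
Also $Z_{r+1}\le\sqrt{Z_r}\,(1+Y_r)$. By Jensen's inequality, $w_r=\mathbb E\sqrt{Z_r}$ satisfies $w_{r+1}\le7\sqrt{w_r}$, with $w_0=1/y$. Induction gives $w_r\le49\,y^{-2^{-r}}$.

If $M[y^2]<r$, then $k_r>y^2$ and $Z_r=1$. With $J'=\lfloor\log_2\log_2y\rfloor$, it follows that
$$\mathbb E\big(J'-M[y^2]\big)^+=\sum_{r=1}^{J'}\mathbb P(M[y^2]<r)\le49\sum_{r=1}^{J'}2^{-2^{J'-r}}\le49 .$$
The prior gives $[1,2]$ mass $e^{-1}-e^{-2}>49/211$. So for some $\mu\in[1,2]$, the expectation of $(J'-M[y^2])^+$ under that rate is at most $211$. For this rate, $\mathbb EM[y^2]\ge\log_2\log_2y-212$. ∎

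### 6.5 ET-$x$ with MSR, and the Role of the Assumptions

In the scheme ET-$x$ with MSR of [MK], every emulated job has duration $1/\mu$. The server reports its queue length when the error reaches $x$, and the emulation restarts from that value. For exponential service, we can remove the backlog hypothesis from [MK, Theorem 2.5].

**Proposition 6.6.** *Let service be exponential with rate $\mu$, and let $x\ge2$. For any arrival stream and routing rule, the time $\tau$ between consecutive messages of ET-$x$ with MSR satisfies $\mathbb E\tau\ge x(x-1)/\mu$.*

**Proof.** Assume $\mathbb E\tau<\infty$, and start the clock at the earlier message. Let $w$ be the remaining emulated work in units of $1/\mu$, so that $\tilde Q=\lceil w\rceil$. Put $e=Q-w$ and $\phi(e)=e(e-1)$.

The process $e$ starts at zero and is unchanged by arrivals. It grows at rate $\mu$ while $w>0$, and it jumps by $-1$ at rate $\mu$ while $Q>0$. The drift of $\phi(e)$ is therefore
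$$\mu\big[(2e-1)\mathbf 1\{w>0\}-2(e-1)\mathbf 1\{Q>0\}\big].$$
This equals $\mu$ if both queues are busy. Otherwise it is nonpositive: $w=0<Q$ gives $e\ge1$, and $Q=0<w$ gives $e<0$.

Since $e$ is bounded up to $\tau$, optional stopping gives $\mathbb E\phi(e(\tau))\le\mu\mathbb E\tau$, where $e(\tau)$ is taken before the restart. If an emulated departure causes the message, then $e(\tau)=x$. If an actual departure causes it, then $e(\tau)<1-x$. In both cases $\phi(e(\tau))\ge x(x-1)$. ∎

**Example 6.7 (ET-$x$ with MSR can miss the optimal order).** At a backlogged server, a job of length $S$ causes at least $\mu S/(2x)-1$ messages under that scheme. Take $\mathbb P(S>s)\sim1/(s\ln^2s)$, which has finite mean. The frequency is then at least of order $1/(y\ln y)$, whereas $\Psi\asymp1/(y\ln^2y)$.

**Example 6.8 (The load condition is needed).** With Poisson arrivals, exponential service and uniform random routing, each server is an M/M/1 queue with load $\rho<1$. Keep $\tilde Q=y$ until $Q$ reaches $2y+1$. At that time, send a message and start ETP-$y$ with TMSR, treating the job in service as new. When the queue empties, send another message and return to $\tilde Q=y$.

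A busy period contains $1/(1-\rho)$ jobs on average. It reaches $2y+1$ with probability $(1-\rho)\rho^{2y}/(1-\rho^{2y+1})$, after which it has $(2y+1)/(1-\rho)$ further departures on average. By Lemma 6.1, the long-run number of messages per job is at most
$$\frac{(1-\rho)^2\rho^{2y}}{1-\rho^{2y+1}}\Big(2+\frac{2y+1}{(1-\rho)y^2}\Big).$$
If $(1-\rho)y\to\gamma\in(0,\infty)$, then $y^2$ times this bound tends to $(2\gamma+2\gamma^2)/(e^{2\gamma}-1)$, which is less than $1$.

## 7 Connecting Communication to Performance

We use the following result [MK, Theorem 7.3]. *In the diffusion model, assume (1) and JSAQ routing. If*
$$n^{-1/2}\max_i\sup_{t\le T}|Q_i^n(t)-\tilde Q_i^n(t)|\to0\quad\text{in probability},$$
*then the first limit in (2) holds.* The approximations enter its proof only through this hypothesis and the routing rule.

The second limit in (2) is derived in [MK, Theorem 7.7] for bounded job sizes. Finite variance is enough.

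**Lemma 7.1.** *In the diffusion model under (1), the first limit in (2) implies the second.*

**Proof.** By the first limit, all queues are $o_{\mathbb P}(\sqrt n)$ uniformly over the times in $[0,T]$ at which some server is idle.

The jobs present at a server are consecutive, and lie among its first $A^n(T)=O_{\mathbb P}(n)$ jobs. By Donsker's theorem, the centered sums of nominal sizes over all such blocks of length at most $\sqrt n$ are uniformly $o_{\mathbb P}(\sqrt n)$. Thus $\sum_iW_i^n=o_{\mathbb P}(\sqrt n)$, uniformly over the times at which some server is idle.

The difference $\sum_iW_i^n-\mathcal W^n$ is continuous and nonnegative, and it starts at zero. It cannot increase while all $K$ servers are busy. Its supremum is therefore at most the supremum of $\sum_iW_i^n$ over the times at which some server is idle. ∎

**Proof of Theorem 2.7.** Take $y_n=2\vee\lceil n^{1/2}\omega_n^{-1/4}\rceil$. Then $y_n=o(\sqrt n)$ and $n/y_n^2\le\sqrt{\omega_n}$. Both of our schemes have error $y_n$, so the quoted theorem and Lemma 7.1 give (2).

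Every server has $c^2=\sigma^2$, and $\mathbb EA^n(T)=O(n)$ by (1). For known laws, Theorem 2.3 gives
$$\sum_i\mathbb EM_i^n(T)\le\frac{\sigma^2}{y_n^2}\,\mathbb EA^n(T)=O(\sqrt{\omega_n})=o(\omega_n).$$

For unknown laws, use the scheme of Theorem 2.6(a). Condition on the arrival stream, and apply that theorem at each server with $N=A^n(T)\vee y_n^2$. Every message sent by time $T$ concerns one of the server's first $N$ jobs. Taking expectations and using Jensen's inequality, we obtain
$$\sum_i\mathbb EM_i^n(T)\le K\log_2\log_2y_n+O(1+n/y_n^2)\le K\log_2\log_2n+o(\omega_n).\qquad∎$$
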